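# Sufficient variable screening for ultrahigh-dimensional right censored data with stationary time-varying predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that stationarity of time-varying predictors allows sufficient variable screening at the computational cost of marginal screening, from one independently censored lifetime per subject. The hazard is bounded and smooth in time, and is otherwise an arbitrary function of $s$ of the $p$ predictors. The predictors change one at a time at bounded rates, under unknown dynamics that may be dependent and non-Markov. We assume either that they are time-reversible, or that the hazards are proportional and the predictors can be measured after failure. If the changes of each active predictor move the initial hazard by a fixed amount in mean square, then order $s^4\log p$ subjects suffice to recover the active set exactly, using at most six closely spaced visits around entry. This order is minimax optimal, even with uncensored lifetimes and continuously recorded predictors. For reversible diffusions with a known diffusion matrix and a smooth hazard, the same method converges at a rate whose exponent does not depend on $s$.

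*Key words and phrases:* Case-crossover; Feature screening; Minimax lower bound; Stationary process; Time-varying predictor.

## 1. Introduction

Screening aims to reduce a very large set of predictors to a short list without losing any that matter. Since Fan and Lv (2008), the usual approach has been to rank the predictors by their marginal association with the response. For right censored responses, this association has been measured by partial likelihood (Fan, Feng and Wu, 2010), conditional quantiles (He, Wang and Hong, 2013), a weighted Kendall's $\tau$ (Song et al., 2014) and Chatterjee's correlation (Chen, Peng and Zhou, 2026). Any such ranking can miss a predictor that acts only jointly with others.

Sufficient variable screening tries to retain these predictors too. Building on Yin and Hilafu (2015) and Yang, Yin and Zhang (2019), Yang, Yuan and Yin (preprint SS-2021-0250) replace the conditional independence $Y\perp\!\!\!\perp X_\alpha\mid\mathbf X_{-\alpha}$ by the stronger statement $(Y,\mathbf X_{-\alpha})\perp\!\!\!\perp X_\alpha$, which they assess by weighted distance correlations. The resulting utilities also respond to dependence among inactive predictors, and the weighting loses efficiency under heavy censoring. This leaves a basic question open: can an inexpensive, model-free utility separate exactly the active predictors from the inactive ones?

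With one measurement of the predictors per subject, the obstacles are severe. Conditional independence cannot be tested without further assumptions (Shah and Peters, 2020). Even for binary predictors and noiseless labels, selecting $s$ relevant variables needs at least order $2^{s/2}$ observations (Beretta, Harms and Koch, 2026).

In this paper, we give a positive answer for stationary time-varying predictors under independent censoring. Our target is the part of the quadratic variation of the initial hazard that is due to a given predictor. It vanishes for inactive predictors, and interactions cannot cancel it. Although a subject fails at most once, a signed count of predictor changes estimates this quantity.

For predictors that change one at a time at bounded rates, we obtain exact recovery from order $s^4\log p$ subjects at a fixed signal level. Theorem 1 assumes time reversibility and uses only measurements taken before failure. Theorem 2 drops reversibility, at the price of proportional hazards and measurements after failure. Theorem 3 shows that no procedure improves on this order. Theorem 4 treats reversible diffusions with a known diffusion matrix. No censoring weights are needed, and only the earliest failures are used.

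The closest earlier results concern learning from dynamics. Bshouty et al. (2005), Arpe and Mossel (2008) and Cornacchia, Mikulincer and Mossel (2026) learn functions from labeled random walks on the hypercube. Kanade and Mossel (2015) treat noiseless labels along reversible Markov chains, and Gaitonde, Moitra and Mossel (2024) learn graphical models from Glauber dynamics. The idea that temporal dependence exposes interactions comes from this literature. Those methods use Markov dynamics and observe the response repeatedly, before and after a change. Neither is available here. We rely instead on the early loss of high-risk subjects (Vaupel, Manton and Stallard, 1979), which also underlies the identification of mixed hazard models from time-varying covariates (Brinch, 2007). Our statistics resemble the case-crossover comparisons of Maclure (1991) and Navidi (1998).

Section 2 sets out the model. Section 3 introduces the measures, and Section 4 the screening procedures. Section 5 states the upper and lower bounds, and Section 6 discusses their scope. The proofs are in the Appendix.

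We write $a\lesssim a'$ if $a\le ca'$ for a constant $c$ that depends only on the bound $K$ introduced below.

## 2. Preliminaries

### 2.1 The model

Let $\mathbf X(t)=(X_1(t),\dots,X_p(t))^\top$, $t\in\mathbb R$, be the predictor process. A subject enters, and begins to be at risk, at time $0$. The survival time $Y$ satisfies

$$\Pr(Y>t\mid\mathbf X)=\exp\Big\{-\int_0^t\lambda(y,\mathbf X(y))\,dy\Big\}. \tag{2.1}$$

With censoring time $C$, put $T=\min(Y,C)$, $\delta=\mathbf 1(Y<C)$ and $G(t)=\Pr(C>t)$. For each of $n$ independent subjects, we observe $(T,\delta)$ and the predictors at a few visits spaced $h\le1/4$ apart.

**Definition 1.** *A set $\mathcal D\subseteq\{1,\dots,p\}$ is sufficient if $\lambda(t,\mathbf x)$ depends on $\mathbf x$ only through $\mathbf x_{\mathcal D}$.*

A sufficient set satisfies $Y\perp\!\!\!\perp\mathbf X_{\bar{\mathcal D}}\mid\mathbf X_{\mathcal D}$, where each predictor is now a path. We fix a sufficient set $\mathcal D$ of size $s\ge1$ and call its members active. The basic condition is the following.

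(C1): $\mathbf X$ is strictly stationary, $C$ is independent of $(\mathbf X,Y)$, and $G(0)=1$. On $[0,4h)$, the functions $G$ and $\lambda(\cdot,\mathbf x)$ and their first two derivatives are continuous and bounded by $K\ge1$, uniformly in $\mathbf x$.

We combine it with one of two alternatives.

(C2): $\mathbf X$ is time-reversible: $\{\mathbf X(t)\}$ and $\{\mathbf X(-t)\}$ have the same finite-dimensional distributions.

(C2\*): $\partial_t\lambda(0,\mathbf x)=\kappa\lambda(0,\mathbf x)$ for an unknown constant $\kappa$ with $|\kappa|\le K$.

Condition (C2\*) covers proportional hazards $\lambda_0(t)r(\mathbf x)$ with both factors unknown. None of these conditions requires smoothness in $\mathbf x$ or a Markov property.

### 2.2 The importance of a predictor

Let $\ell(t)=\lambda(0,\mathbf X(t))$ be the initial hazard function evaluated along the path. We consider two kinds of predictors.

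*Jump predictors* have right-continuous, piecewise constant paths. A *change* is a pair $(\alpha,r)$ with $X_\alpha(r)\ne X_\alpha(r-)$. Define

$$u_\alpha=E\sum_{r\in(0,1]:\,X_\alpha(r)\ne X_\alpha(r-)}\{\ell(r)-\ell(r-)\}^2. \tag{2.2}$$

If no two predictors change simultaneously, then $u_\alpha=0$ for every $\alpha\notin\mathcal D$.

*Diffusive predictors* satisfy $d\mathbf X(t)=\boldsymbol\mu(t)\,dt+d\mathbf W(t)$. Here $\mathbf X$ and the unknown drift $\boldsymbol\mu$ are adapted to a filtration $(\mathcal F_t)$, and $\mathbf W$ is an $(\mathcal F_t)$-Brownian motion whose covariance $\Sigma$ is nonsingular with unit diagonal. With $\Omega=\Sigma^{-1}$, define

$$\tilde X_\alpha=(\Omega\mathbf X)_\alpha/\Omega_{\alpha\alpha}^{1/2},\qquad u_\alpha=E\big[\{\partial_{x_\alpha}\lambda(0,\mathbf X(0))\}^2\big]/\Omega_{\alpha\alpha}. \tag{2.3}$$

Again $u_\alpha=0$ for $\alpha\notin\mathcal D$. We take $\Sigma$ as known. Under continuous monitoring, it is determined by the quadratic variation of a single path.

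## 3. Dependency Measures from a Single Censored Lifetime

Let $I_k=((k-1)h,kh]$. The *activity score* of predictor $\alpha$ on $I_k$ is

$$\phi_{\alpha,k}=\begin{cases}\mathbf 1\{X_\alpha(kh)\ne X_\alpha((k-1)h)\}&\text{for jump predictors},\\[2pt] \tfrac12\big[\{\tilde X_\alpha(kh)-\tilde X_\alpha((k-1)h)\}^2/h-1\big]&\text{for diffusive predictors}.\end{cases}$$

Let $J=\lceil T/h\rceil$. We define three statistics for each subject. All three are zero if $\delta=0$ or $J>4$, and otherwise take the following values.

| | $J=1$ | $J=2$ | $J=3$ | $J=4$ |
|---|---|---|---|---|
| $A_\alpha$ | $\phi_{\alpha,-1}$ | $-\phi_{\alpha,0}$ | $-\phi_{\alpha,1}$ | $\phi_{\alpha,2}$ |
| $B_\alpha$ | $\phi_{\alpha,2}$ | $-\phi_{\alpha,3}$ | $-\phi_{\alpha,2}$ | $\phi_{\alpha,3}$ |
| $V_\alpha$ | $\phi_{\alpha,0}-\phi_{\alpha,2}$ | $0$ | $0$ | $0$ |

Only the visits at $-2h,-h,\dots,3h$ appear. The *one-sided* measure uses $A_\alpha$, which involves two visits before the failure. The *two-sided* measure also uses $B_\alpha$ and $V_\alpha$. It suits external predictors, or nonfatal events that leave the predictors undisturbed.

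To describe their means, put

$$L_k=\int_{I_k}\ell(t)\,dt,\qquad \Gamma_\alpha=E\{(\phi_{\alpha,2}+\phi_{\alpha,3})(L_3-L_1)(L_4-L_2)\}.$$

**Proposition 1.** *Assume (C1) and $E|\phi_{\alpha,1}|<\infty$. Under (C2),*

$$2EA_\alpha=\Gamma_\alpha+e_1. \tag{3.1}$$

*Under (C2\*), with $\kappa'=\kappa+G'(0)$,*

$$E(A_\alpha+B_\alpha)=\Gamma_\alpha+\kappa'h\,EV_\alpha+e_2. \tag{3.2}$$

*The errors satisfy $|e_1|,|e_2|\lesssim h^3E|\phi_{\alpha,1}|$.*

The left sides involve one lifetime, whereas $\Gamma_\alpha$ is quadratic in the increments of the hazard. Stationarity makes subjects who enter just before a change comparable with subjects who enter just after it. The former have already been thinned by the earlier hazard, so the difference between their failure probabilities is a product of two hazards. The signs in the table combine these products into an approximate square, and we will show that $\Gamma_\alpha\approx h^3u_\alpha$.

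## 4. The Screening Procedures

Fix an error probability $\varepsilon\in(0,1/2)$ and a list size $d$.

1. Put $m=\lceil8\log(2p/\varepsilon)\rceil$ and form $m$ disjoint groups of $\lfloor n/m\rfloor$ subjects. For a statistic $Z$, let $\widehat EZ$ be a median of its $m$ group means.

2. For each $\alpha$, compute one of the following.

   (a) *One-sided utility:* $\widehat u_\alpha=2h^{-3}\widehat EA_\alpha$.

   (b) *Two-sided utility:* $\widehat u^*_\alpha=h^{-3}\{\widehat E(A_\alpha+B_\alpha)+2Kh|\widehat EV_\alpha|\}$.

3. Let $\widehat{\mathcal D}$ contain the indices of the $d$ largest utilities.

Given the scores, the utilities take $O(np)$ operations. For jump predictors, the utility of $X_\alpha$ uses no other predictor. Step 1 is the standard median-of-means estimator (see Lugosi and Mendelson, 2019).

## 5. Theoretical Properties

For jump predictors, we need a bound on how fast changes occur and a signal condition.

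(C3): For $k\le3$, any indices $\alpha_1,\dots,\alpha_k$ and any intervals $H_1,\dots,H_k$, the expected number of $k$-tuples of distinct changes $(\alpha_i,r_i)$ with $r_i\in H_i$ is at most $\nu^k|H_1|\cdots|H_k|$. Every jump of $\ell$ has size at most $b$, where $b\le K$.

(C4): $\min_{\alpha\in\mathcal D}u_\alpha\ge\nu\gamma$ for some $\gamma>0$.

The first part of (C3) excludes simultaneous changes. It holds whenever the predictors change one at a time with stochastic intensities at most $\nu$, however these intensities depend on the past of all $p$ predictors. The choice $b=K$ is always allowed. Condition (C4) concerns the effect of an active predictor with the others held fixed, so it is not a marginal signal condition. Together, (C3) and (C4) imply $\gamma\le b^2$.

For example, any positive distribution $\pi$ on $\{-1,1\}^p$ is the stationary law of a process satisfying (C2) and (C3): flip each coordinate at rate $\nu\min\{1,\pi(\text{new state})/\pi(\text{old state})\}$. For the hazard $\frac12+\frac14\prod_{\alpha\in\mathcal D}x_\alpha$, each active $u_\alpha$ is one quarter of the mean flip rate of $X_\alpha$. Yet when $\pi$ is uniform, any $s-1$ baseline predictors are jointly independent of $Y$.

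**Theorem 1.** *Assume (C1), (C2) and (C3), with $\nu sh\le1$ and $n\ge m$. With probability at least $1-\varepsilon$,*

$$\max_{1\le\alpha\le p}|\widehat u_\alpha-u_\alpha|\lesssim\nu h(1+\nu sb^2)+\Big(\frac{\nu m}{nh^4}\Big)^{1/2}. \tag{5.1}$$

*There are $c_1,c_2>0$, depending only on $K$, such that if (C4) also holds and*

$$h=\frac{c_1\gamma}{1+\nu sb^2},\qquad n\ge c_2\,\frac{(1+\nu sb^2)^4}{\nu\gamma^6}\,\log\frac{2p}{\varepsilon}, \tag{5.2}$$

*then*

$$\Pr\Big(\max_{\alpha\notin\mathcal D}\widehat u_\alpha<\frac{\nu\gamma}{2}<\min_{\alpha\in\mathcal D}\widehat u_\alpha\Big)\ge1-\varepsilon. \tag{5.3}$$

On the event in (5.3), thresholding recovers $\mathcal D$ exactly, and $\mathcal D\subseteq\widehat{\mathcal D}$ for every $d\ge s$. Nothing is assumed about follow-up beyond time $4h$. Every survivor may be censored then, which gives a censoring rate of $1-O(h)$.

The next theorem removes reversibility.

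**Theorem 2.** *Assume (C1), (C2\*), (C3) and (C4). For suitable $c_1,c_2>0$ depending only on $K$, if (5.2) holds with $b$ in place of $b^2$, then (5.3) holds for $\widehat u^*_\alpha$.*

Both procedures discard all later failures and almost all of each path. In the worst case, the discarded data cannot improve the dependence on $s$ or $p$.

**Theorem 3.** *There are absolute constants $\gamma_0,c_3,c_4>0$ with the following property. Let $2\le s\le d\le p/32$, $\nu s\ge1$, $0<\gamma\le\gamma_0$ and*

$$n\le c_3\,\frac{(\nu s)^4}{\nu\gamma^2}\,\log\frac pd. \tag{5.4}$$

*Let $\widehat{\mathcal D}$ be any rule that selects at most $d$ indices from the uncensored survival times and the complete predictor paths on a fixed bounded interval. Then $\Pr(\mathcal D\subseteq\widehat{\mathcal D})\le1/2$ for some model with $|\mathcal D|=s$ that satisfies (C1), (C2), (C2\*), (C3) and (C4) with $K=1$ and $b=c_4\sqrt\gamma$.*

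Take $d\le\sqrt p$ in the range of Theorem 3. For fixed $\nu$, $\gamma$, $\varepsilon$ and $b\ge c_4\sqrt\gamma$, Theorems 1–3 show that the minimax sample size in both settings is

$$n\asymp s^4\log p,$$

for sure screening and for exact recovery alike. In the reversible setting, if $b=c_4\sqrt\gamma$ and $\nu s\gamma\ge1$, the bounds also match in $\nu$ and $\gamma$, at $n\asymp\nu^3s^4\gamma^{-2}\log p$.

The same construction shows why our main assumptions are needed.

**Proposition 2.** *Take the parameters of Theorem 3, but let $n$ be arbitrary. For every rule, the infimum of $\Pr(\mathcal D\subseteq\widehat{\mathcal D})$ over the models is at most $2d/p$ after any one of the following modifications:*

*(i) the rule sees only $(\mathbf X(0),Y)$;*

*(ii) the lifetimes are censored, with $Y\perp\!\!\!\perp C\mid\mathbf X$ and a censoring hazard that is at most $1$ but may depend on $\mathbf X(t)$;*

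*(iii) the stationary law of $\mathbf X$ may be reweighted by a density whose logarithm is at most $c_4\sqrt\gamma/(\nu s)$ in absolute value.*

For diffusive predictors, (C3) is replaced by the following condition.

(C3\*): The drifts of all $X_\alpha$ and $\tilde X_\alpha$ have $L^4$ norms at most $K$. For $t<4h$, the first partial derivatives in $\mathbf x$ of $\lambda$, $\partial_t\lambda$ and $\partial_t^2\lambda$ are continuous and bounded by $K$, as are the second partial derivatives of $\lambda(0,\cdot)$.

**Theorem 4.** *For diffusive predictors, assume (C1), (C2) and (C3\*), with $s^2h\le1$ and $n\ge m$. With probability at least $1-\varepsilon$,*

$$\max_{1\le\alpha\le p}|\widehat u_\alpha-u_\alpha|\lesssim s^3h^{1/2}+\Big(\frac{m}{nh^5}\Big)^{1/2}. \tag{5.5}$$

*If $n\ge s^6m$ and $h=(m/n)^{1/6}/(4s)$, the bound is of order $s^{5/2}(m/n)^{1/12}$.*

For fixed $s$ and active signals bounded away from zero, the ranking is therefore consistent whenever $\log p=o(n)$. The theorem covers $d\mathbf X=-\frac12\mathbf X\,dt+d\mathbf W$, whose stationary law is $N(0,\Sigma)$, for every nonsingular correlation matrix $\Sigma$.

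## 6. Discussion

Under the conditions above, one censored lifetime per subject is enough to estimate the conditional importance of every predictor, whatever the order of the interactions. Neither the hazard, the predictor dynamics nor the censoring distribution has to be fitted.

The results do not cover predictors that never change, or effects that are absent at the start of follow-up. They need closely spaced visits, including two before entry. They also need the onset of risk to leave the predictor law stationary, and Proposition 2(iii) shows that this requirement becomes stricter as $s$ grows. We have not determined the optimal dependence on $\gamma$ outside the range given after Theorem 3, and we do not claim that (5.5) is optimal. Finite-sample performance has not been studied.

## Appendix

### A.1 Proof of Proposition 1

We suppress $\alpha$. Put

$$g(t)=G(t)\lambda(t,\mathbf X(t)),\qquad \ell_1(t)=G'(0)\ell(t)+\partial_t\lambda(0,\mathbf X(t)),$$

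$$\Lambda(t)=\int_0^t\lambda(y,\mathbf X(y))\,dy,\qquad \Lambda_0(t)=\int_0^t\ell(y)\,dy.$$

Then $P_j=\Pr(\delta=1,J=j\mid\mathbf X)=\int_{I_j}ge^{-\Lambda}\,dt$. We have $ge^{-\Lambda}=\ell+t\ell_1-\ell\Lambda_0+\rho$, where

$$\rho=(g-\ell-t\ell_1)+(g-\ell)(e^{-\Lambda}-1)+\ell(e^{-\Lambda}-1+\Lambda)-\ell(\Lambda-\Lambda_0). \tag{A.1}$$

By (C1), each of the four terms is $O(h^2)$ on $[0,4h)$. Define $R_j=\int_{I_j}\rho\,dt$, $L'_k=\int_{I_k}\ell_1\,dt$ and

$$Q_k=\int_{I_k}\Big[\ell(t)+\{t-(k-1)h\}\ell_1(t)-\ell(t)\int_{(k-1)h}^t\ell(y)\,dy\Big]dt.$$

For $1\le j\le4$, this gives

$$P_j=Q_j+(j-1)hL'_j-L_j\sum_{k=1}^{j-1}L_k+R_j,\qquad|R_j|\lesssim h^3. \tag{A.2}$$

The sequence $(\phi_k,Q_k,L_k,L'_k)_{k\in\mathbb Z}$ is stationary.

Now $EA=\sum_{j=1}^4\sigma_jE(\phi_{j-2}P_j)$, with $\sigma=(1,-1,-1,1)$. Insert (A.2) and, in all terms except the remainder, shift the indices by $4-j$. Since $\sum\sigma_j=\sum(j-1)\sigma_j=0$, the terms in $Q_4$ and $L'_4$ cancel. Therefore

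$$EA=E\{\phi_2L_4(L_3-L_1)\}+\sum_{j=1}^4\sigma_jE(\phi_{j-2}R_j). \tag{A.3}$$

Similarly, up to errors $O(h^3E|\phi_1|)$,

$$E(\phi_2P_1-\phi_3P_2)=E\{\phi_3(L_1L_2-hL'_2)\},\qquad E(\phi_3P_4-\phi_2P_3)=E\{\phi_3(hL'_4-L_1L_4)\}.$$

Adding these,

$$EB=E\{\phi_3L_1(L_2-L_4)\}+hE\{\phi_3(L'_4-L'_2)\}+O(h^3E|\phi_1|). \tag{A.4}$$

Stationarity gives $E(\phi_2L_1L_2)=E(\phi_3L_2L_3)$ and $E(\phi_2L_2L_3)=E(\phi_3L_3L_4)$. Expanding $\Gamma$ and using these two equalities,

$$\Gamma=E\{\phi_2L_4(L_3-L_1)\}+E\{\phi_3L_1(L_2-L_4)\}. \tag{A.5}$$

Under (C2), apply the reflection $t\mapsto4h-t$. It exchanges $I_k$ and $I_{5-k}$, and each score is symmetric in its two visits. Hence the two terms of (A.5) are equal, and (A.3) gives (3.1).

Under (C2\*), $L'_k=\kappa'L_k$. Also $P_1=L_1+O(h^2)$, so stationarity gives

$$EV=E\{\phi_3(L_4-L_2)\}+O(h^2E|\phi_1|). \tag{A.6}$$

Equations (A.3)–(A.6) give (3.2). ∎

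### A.2 Proofs of Theorems 1 and 2

*Step 1: sampling error.* Let $Z$ be $A_\alpha$, $A_\alpha+B_\alpha$ or $V_\alpha$. Since $P_j\le Kh$, we have $EZ^2\lesssim hE\phi_{\alpha,1}^2$. By Chebyshev's inequality, a group mean is within $2(EZ^2/\lfloor n/m\rfloor)^{1/2}$ of $EZ$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance with probability at least $1-e^{-m/8}$. Each procedure uses at most $2p$ statistics. Thus, with probability at least $1-\varepsilon$, all of them satisfy

$$|\widehat EZ-EZ|\lesssim(hE\phi_{\alpha,1}^2\,m/n)^{1/2}. \tag{A.7}$$

For jump predictors, $E\phi_{\alpha,1}^2=E\phi_{\alpha,1}\le\nu h$.

*Step 2: approximation of $\Gamma_\alpha$.* Let $N$ count the changes of $X_\alpha$ in $(h,3h]$, and let $N'$ count the changes of predictors in $\mathcal D\cup\{\alpha\}$ in $(0,4h]$. Compare

$$F=(\phi_{\alpha,2}+\phi_{\alpha,3})(L_3-L_1)(L_4-L_2),\qquad F_0=\sum_rh(h-|r-2h|)\{\ell(r)-\ell(r-)\}^2,$$

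where the sum is over the $N$ change times. By definition, $EF=\Gamma_\alpha$. The random measure that places the squared jump of $\ell$ at each change of $X_\alpha$ is stationary with intensity $u_\alpha$. Hence $EF_0=h^3u_\alpha$.

If $N=0$, both variables vanish. If $N=N'=1$, then $\phi_{\alpha,2}+\phi_{\alpha,3}=1$ and $\ell$ is constant on each side of the change, so integration gives $F=F_0$. In the remaining case $N'\ge2$, and both hazard differences in $F$ are at most $hbN'$ in absolute value. Since $k^2\le(k-1)(k+2)$ for $k\ge2$, in every case

$$|F-F_0|\le2h^2b^2N\{4(N'-1)+(N'-1)(N'-2)\}.$$

Put $z=4h\nu(s+1)\le8$. Condition (C3) gives

$$E\{N(N'-1)\}\le2\nu hz,\qquad E\{N(N'-1)(N'-2)\}\le2\nu hz^2.$$

Therefore

$$|h^{-3}\Gamma_\alpha-u_\alpha|\lesssim\nu^2shb^2. \tag{A.8}$$

*Step 3: Theorem 1.* Combining (3.1), (A.7) and (A.8) proves (5.1). Since $\gamma\le b^2\le K^2$, (5.2) ensures $h\le1/4$, $\nu sh\le1$ and $n\ge m$ when $c_1$ is small and $c_2$ is large. Choosing first $c_1$ and then $c_2$ makes the error smaller than $\nu\gamma/2$. This proves (5.3).

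*Step 4: Theorem 2.* Put $u^*_\alpha=h^{-3}\{E(A_\alpha+B_\alpha)+2Kh|EV_\alpha|\}$. Because $|\kappa'|\le2K$, (3.2) and (A.8) give

$$u^*_\alpha\ge u_\alpha-O\{\nu h(1+\nu sb^2)\}\quad\text{for every }\alpha.$$

The difference $|L_4-L_2|$ is at most $hb$ times the number of active changes in $(0,4h]$. If $\alpha\notin\mathcal D$, these are distinct from the changes of $X_\alpha$, so (C3) and (A.6) give $|EV_\alpha|\lesssim\nu h^3(1+\nu sb)$. Since $b^2\le Kb$,

$$u^*_\alpha\lesssim\nu h(1+\nu sb)\quad\text{for }\alpha\notin\mathcal D.$$

By (A.7), $\max_\alpha|\widehat u^*_\alpha-u^*_\alpha|\lesssim\{\nu m/(nh^4)\}^{1/2}$ with probability at least $1-\varepsilon$. Choose the constants as in Step 3. ∎

### A.3 Proofs of Theorem 3 and Proposition 2

We take $\mathcal D=\{1,\dots,s-1,j\}$, with unknown $j\in\{s,\dots,p\}$. The changes of $X_j$ will move the hazard, but will affect the law of $Y$ only near time zero.

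*Step 1: the hazard path.* Give each predictor an independent Poisson clock of rate $\nu$ on $\mathbb R$. Call the rings of the first $s-1$ clocks *common*. They occur at times $\cdots<t_k<t_{k+1}<\cdots$, at rate $w=\nu(s-1)$. Note that $w\ge\nu$ and $w\ge\nu s/2\ge1/2$. For $0<\theta\le1/8$, put

$$a_k=\theta\min(t_k-t_{k-1},\ t_{k+1}-t_k,\ 1/w).$$

Given the clocks, we construct a piecewise constant state $(U,U')\in[-1,1]^2$ and set

$$\eta(t)=\frac{(t_{k+1}-t)a_kU+(t-t_k)a_{k+1}U'}{t_{k+1}-t_k},\qquad t_k\le t<t_{k+1}.$$

The state moves by two rules:

- At a common ring, $(U,U')$ becomes $(U',U'')$, where $U''$ is a fresh uniform variable on $[-1,1]$.
- At a ring $r$ of clock $j$, the state is redrawn from the uniform law on the square, conditioned on the current value of $\eta(r)$.

Both rules preserve the uniform law. Kolmogorov's extension theorem therefore gives a chain on the whole line whose state, given the clocks, is uniform at every time. The function $\eta$ is continuous and piecewise linear, with $|\eta|\le\theta/w$ and right derivative $|\eta'|\le2\theta$. Put $\ell=\frac12+\eta'\in[\frac14,\frac34]$. Its jumps occur only at active rings and have size at most $4\theta$.

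The rules commute with time shifts, so the clocks and $\ell$ are jointly stationary. The joint law of two consecutive states is unchanged by reversing time and exchanging $U$ with $U'$. The construction is also symmetric under $\eta\mapsto-\eta$. Hence the clocks and $\ell$ are jointly reversible.

At a common ring, the jump of $\ell$ contains $U''$ with a nonzero coefficient. At a ring of clock $j$, the slope is nondegenerate given $\eta(r)$, because the slope and the value are linearly independent functions of $(U,U')$. Rescaling time by $w$ shows that the mean squared jump at a typical ring of either kind is $\theta^2$ times a positive absolute constant. Thus $u_\alpha\ge c_0\nu\theta^2$ for every active $\alpha$. We take $\theta^2=\gamma/c_0$, $c_4=4/\sqrt{c_0}$ and $\gamma_0=c_0/64$.

*Step 2: the predictors.* We encode $\ell$ by a random function on a fine grid, a device similar to those of Robins and Ritov (1997) and Shah and Peters (2020). Write $x_\alpha=(k_\alpha+y_\alpha)/M$, with $k_\alpha\in\{0,\dots,M-1\}$ and $y_\alpha\in[0,1)$. For an array $\xi:\{0,\dots,M-1\}^s\to[0,1)$, set

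$$\lambda(t,\mathbf x)=\Big\{\xi(\mathbf k_{\mathcal D})+\sum_{\alpha\in\mathcal D}y_\alpha\Big\}\bmod1.$$

An inactive predictor is redrawn uniformly at each of its rings. At a ring of an active predictor, redraw $k_\alpha$ uniformly and choose the unique $y_\alpha$ that makes the hazard equal to the new value of $\ell$.

Given the clocks and $\ell$, let $\mathbf k_{\mathcal D}$ be uniform at each time, with $\mathbf y_{\mathcal D}$ uniform subject to $\lambda=\ell(t)$. These laws are consistent with the transitions, so they define $\mathbf X$ on the whole line. At a ring, the unchanged coordinates are uniform, and the old and new $k_\alpha$ are independent and uniform. This description is symmetric in time. Hence, for every $\xi$, the process is stationary and reversible. With no censoring, all the conditions listed in Theorem 3 hold.

Now draw the entries of $\xi$ independently and uniformly. For all $n$ subjects, list the vectors $\mathbf k_{\mathcal D}$ at the start of the observation interval and after each active ring in it. The length of this list is finite, with a law not depending on $M$. Any two entries coincide with probability at most $1/M$. So all entries are distinct with probability tending to one as $M\to\infty$.

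On that event, each entry uses a fresh uniform value of $\xi$. The initial and newly drawn $y_\alpha$ are then independent and uniform, and independent of the clocks, $\ell$ and $Y$.

We may reveal the entire clocks to the statistician. Up to an error in total variation that vanishes as $M\to\infty$, the experiment averaged over $\xi$ then consists of $n$ independent copies of (clocks, $Y$), together with noise whose conditional law does not involve $j$. Let $\mathbb Q_j$ be the law of one copy. Let $\mathbb Q_0$ be the law obtained by omitting the second rule in Step 1.

*Step 3: the divergence.* Conditionally on the clocks, the density of $Y$ under $\mathbb Q_j$ is

$$f_j(t)=e^{-t/2}E\{e^{\eta(0)}\cdot\ell(t)e^{-\eta(t)}\mid\text{clocks}\},$$

and likewise for $f_0$. Each of the two factors has the same conditional law under $\mathbb Q_j$ and $\mathbb Q_0$, because the state is always uniform. Hence $e^{t/2}(f_j-f_0)$ is a difference of two conditional covariances. The first factor is $1+O(\theta/w)$ and the second is $\frac12+O(\theta)$. Therefore

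$$|f_j(t)-f_0(t)|\lesssim e^{-t/2}\theta^2/w,\qquad f_0(t)\gtrsim e^{-t/2}.$$

Let $r_1$ be the first positive ring of clock $j$. Let $\zeta$ be the first time by which two common rings have occurred after time $0$ with no ring of clock $j$ between them. For $t<r_1$, the two constructions agree in law on $[0,t]$. For $t\ge\zeta$, the state is independent of $\eta(0)$ in both constructions, so both covariances vanish. Thus $f_j=f_0$ outside $[r_1,\zeta)$.

The event $r_1<\zeta$ requires one of the first two active rings to belong to clock $j$. Its probability is at most $2\nu/w$. Each active ring is common with probability at least $1/2$, so two consecutive common rings take at most six rings on average. The strong Markov property at $r_1$ gives $E(\zeta-r_1)_+\le12\nu/w^2$. Consequently,

$$\mathrm{KL}(\mathbb Q_j\|\mathbb Q_0)\le E\int_0^\infty\frac{(f_j-f_0)^2}{f_0}\,dt\lesssim\frac{\nu\theta^4}{w^4}\lesssim\frac{\nu\gamma^2}{(\nu s)^4}. \tag{A.9}$$

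*Step 4: Theorem 3.* Draw $j$ uniformly from its at least $p/2$ possible values. Let $\bar P$ be the probability that $j\in\widehat{\mathcal D}$ in the limiting experiment. If the data instead come from $\mathbb Q_0$, this probability is at most $2d/p$. The data processing inequality gives

$$\bar P\log\frac p{2d}-\log2\le n\max_j\mathrm{KL}(\mathbb Q_j\|\mathbb Q_0).$$

For small $c_3$, (5.4) and (A.9) bound the right side by $\frac1{10}\log(p/d)$. Since $p\ge32d$, it follows that $\bar P\le3/8$. For large $M$, some fixed $j$ and $\xi$ therefore give success probability at most $1/2$. ∎

*Proof of Proposition 2.* Step 2 applies unchanged in each case. It suffices to show that the limiting data law does not depend on $j$.

(i) The vector $\mathbf X(0)$ is independent noise, and the marginal law of $Y$ is the same for every $j$.

(ii) Use the censoring hazard $1-\lambda(t,\mathbf X(t))$. Then $T$ is standard exponential and independent of $\mathbf X$, and $\Pr(\delta=1\mid T=t,\text{clocks})=E\{\ell(t)\mid\text{clocks}\}=1/2$.

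(iii) Reweight by $e^{-\eta(0)}/E(e^{-\eta(0)}\mid\text{clocks})$. The logarithm of this weight is at most $2\theta/w\le c_4\sqrt\gamma/(\nu s)$ in absolute value. The clocks keep their law, and

$$\Pr(Y>t\mid\text{clocks})=e^{-t/2}\,\frac{E(e^{-\eta(t)}\mid\text{clocks})}{E(e^{-\eta(0)}\mid\text{clocks})},$$

with expectations under the original law. The right side depends only on the common rings. ∎

### A.4 Proof of Theorem 4

Let $\tilde W_\alpha=(\Omega\mathbf W)_\alpha/\Omega_{\alpha\alpha}^{1/2}$, which is a standard Brownian motion. Define $\phi^\circ_k$ as $\phi_{\alpha,k}$ with $\tilde W_\alpha$ in place of $\tilde X_\alpha$. Writing $\|\cdot\|_q$ for the $L^q$ norm, (C3\*) gives

$$\|\phi_{\alpha,k}\|_2\lesssim1,\qquad\|\phi_{\alpha,k}-\phi^\circ_k\|_2\lesssim h^{1/2},\qquad E(\phi^\circ_k\mid\mathcal F_{(k-1)h})=0.$$

We first sharpen the remainder in (A.3). Let $R^\circ_j$ be the value of $R_j$ for the path held constant at $\mathbf X(-2h)$. It is $\mathcal F_{-2h}$-measurable and $|R_j^\circ|\lesssim h^3$. By (C3\*) and the integral form of Taylor's remainder, this replacement alters each term of (A.1) by at most a constant times

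$$h^2\sum_{\beta\in\mathcal D}\sup_{0\le t\le4h}|X_\beta(t)-X_\beta(-2h)|.$$

Doob's inequality gives $\|R_j-R_j^\circ\|_2\lesssim sh^{7/2}$. Since $E(\phi^\circ_{j-2}R^\circ_j)=0$, we obtain $|E(\phi_{\alpha,j-2}R_j)|\lesssim sh^{7/2}$. By (A.3), (A.5) and reversibility,

$$|2EA_\alpha-\Gamma_\alpha|\lesssim sh^{7/2}. \tag{A.10}$$

Next put $S(t)=\nabla\lambda(0,\mathbf X(0))^\top\{\mathbf W(t)-\mathbf W(0)\}$. By Itô's formula, $\ell(t)-\ell(0)-S(t)$ is the sum of a drift integral and

$$\sum_{\beta\in\mathcal D}\int_0^t\{\partial_{x_\beta}\lambda(0,\mathbf X(y))-\partial_{x_\beta}\lambda(0,\mathbf X(0))\}\,dW_\beta(y).$$

For $t\le4h$, the drift has $L^4$ norm $O(s^2)$, and each displayed integrand has $L^4$ norm $O(sh^{1/2})$. The Burkholder–Davis–Gundy inequality gives

$$\|\ell(t)-\ell(0)-S(t)\|_4\lesssim s^2h,\qquad\|S(t)\|_4\lesssim sh^{1/2}.$$

Let $S_1=\int_{I_3}S\,dt-\int_{I_1}S\,dt$ and $S_2=\int_{I_4}S\,dt-\int_{I_2}S\,dt$. Hölder's inequality and $s^2h\le1$ now give

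$$|\Gamma_\alpha-E\{(\phi^\circ_2+\phi^\circ_3)S_1S_2\}|\lesssim s^3h^{7/2}. \tag{A.11}$$

Given $\mathcal F_0$, the variables $S_1$, $S_2$ and the later increments of $\tilde W_\alpha$ are centered and jointly Gaussian. Put $v=\partial_{x_\alpha}\lambda(0,\mathbf X(0))/\Omega_{\alpha\alpha}^{1/2}$. Because $\Sigma\Omega$ is the identity, the conditional covariances of $(S_1,S_2)$ with the increment on $I_2$ are $(vh^2,vh^2/2)$. Those with the increment on $I_3$ are $(vh^2/2,vh^2)$. The Gaussian fourth-moment formula gives

$$E(\phi^\circ_kS_1S_2\mid\mathcal F_0)=v^2h^3/2,\qquad k=2,3.$$

The expectation in (A.11) thus equals $h^3u_\alpha$. Combining (A.7), (A.10) and (A.11) proves (5.5). The last assertion follows by substitution. ∎
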